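# Limit Points of the Downshift Bundle Method for Lipschitz Constrained Optimization

Claude

*Autonomous unpublished manuscript*

We study the proximity control bundle method with downshifted tangents, which uses no line search. For a locally Lipschitz objective and constraint, and a feasible or infeasible start, the criticality residual at every limit point is at most an explicit constant times a local quantity, the tangent defect. The defect vanishes for semismooth data, so in that case every limit point is critical. This was previously known under lower-$C^1$ or upper-$C^1$ assumptions. The constant is optimal. Moreover, any function with positive defect at a point can be perturbed, by a one-sidedly semismooth function involving three more variables, so that some run converges to a noncritical point. For semialgebraic data and iterates in a compact set we also obtain a polynomial complexity bound.

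*Keywords:* Nonsmooth optimization, constrained optimization, bundle method, proximity control, semismooth function

## 1. Introduction

Bundle methods, which go back to Lemaréchal [14], replace a nonsmooth function by a convex model assembled from its tangents. Without convexity a tangent may pass above the graph at the current iterate, and Mifflin [17] proposed to shift it down. The shifted plane, however, may no longer cut off the rejected trial step. One remedy is a line search for a better plane. It gives convergence for weakly upper semismooth functions and closely related classes; see Mifflin [16, 17], Kiwiel [12], and Schramm and Zowe [22]. Another remedy, developed by Noll, Prot and Rondepierre [19] and Noll [18], is to increase the proximity parameter and solve the tangent program again.

We are concerned with the second approach, applied to

$$
\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& h(x)\le 0,\quad x\in\mathbf C,\end{array}\tag{1}
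$$

where $f,h:\mathbb R^n\to\mathbb R$ are locally Lipschitz and $\mathbf C$ is nonempty, closed and convex. Gabarrou, Alazard and Noll [9] treated lower-$C^1$ data. Dao [5, Theorem 9.1] proved that all accumulation points are Fritz John points when the start is feasible with a bounded level set, $h$ is lower-$C^1$, and $f$ is lower-$C^1$ or upper-$C^1$ at each feasible point. For infeasible starts he requires both functions to be lower-$C^1$ [5, Theorem 9.7]. Dao, Gwinner, Noll and Ovcharova [6] cover lower-$C^1$ or upper-$C^1$ objectives under linear constraints. These hypotheses already exclude $f(x)=|x_1|-|x_2|$. The more recent methods in [23, 25] allow both kinds of kinks, but they need a decomposition of the data or a model satisfying a quadratic upper estimate.

We keep the algorithm of [5], with working models lying below the upper envelope model as in the analysis there, and assume only local Lipschitz continuity. Theorem 6.1 states that, for any start in $\mathbf C$, every limit point $x^*$ satisfies

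$$
\chi(x^*)\le\frac{\sigma(x^*)}{\tilde\gamma-\gamma}.
$$

Here $\chi$ is the criticality residual, and $\gamma<\tilde\gamma$ are the thresholds of the algorithm. The *tangent defect* $\sigma(x^*)$ measures how far nearby tangents pass above the graph at $x^*$, along the most favourable sequence of scales. It vanishes when $f$ and $h$ are semismooth. Thus we obtain criticality of all limit points for differences of convex functions, for locally Lipschitz semialgebraic functions, and for upper-$C^1$ constraints, from feasible and infeasible starts alike. The defect also vanishes for some functions that are not weakly upper semismooth, although neither of these two classes contains the other.

The result is sharp in three respects. The constant cannot be lowered (Theorem 7.1). Vanishing of the defect is necessary as well as sufficient if criticality is to persist under one-sidedly semismooth perturbations with three additional variables (Theorem 7.2). Finally, the rule that resets a large proximity parameter at the start of each inner loop cannot be omitted (Proposition 7.3).

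The earlier proofs follow the proximity parameter to infinity. They therefore need tangent estimates that are uniform in two moving points, a property called strictness in [6, 18, 19]. We use the reset instead. To become large, the parameter must cross a fixed range of values within a single inner loop. In that range the trial steps have a fixed order of length, so an iterate close enough to $x^*$ can be replaced by $x^*$ itself, and an estimate at this one point blocks the crossing. Expanding at the accumulation point is a device also found in the analysis of subgradient methods by Ermoliev and Norkin [8].

Sections 2 and 3 recall the progress function and the algorithm, and Section 4 introduces the defect. Sections 5 and 6 analyse the inner and outer loops. Section 7 proves sharpness.

## 2. Progress function and criticality

We write $\partial$ for the Clarke subdifferential, $\partial_1$ for the subdifferential in the first variable, $N_{\mathbf C}$ for the normal cone, and $B(x,r)$ for a closed ball. The feasible set of (1) is denoted by $\mathcal F$. For fixed $\mu>0$, the progress function of [20, 1, 5] is

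$$
F(y,x)=\max_{u\in\{f,h\}}F_u(y,x),\qquad F_u(y,x)=u(y)-u(x)-b_u(x),
$$

where $b_f(x)=\mu h(x)_+$ and $b_h(x)=h(x)_+-h(x)$. Both offsets are continuous and nonnegative, and $F(x,x)=0$. By [4, Proposition 2.3.12], every $g\in\partial_1F(y,x)$ is a convex combination

$$
g=\sum_u\lambda_ug_u,\qquad g_u\in\partial u(y),\qquad \lambda_u=0\ \text{ if } F_u(y,x)<F(y,x).\tag{2}
$$

For $x\in\mathbf C$ put

$$
A(x)=\{u:b_u(x)=0\},\qquad G(x)=\operatorname{conv}\bigcup_{u\in A(x)}\partial u(x),\qquad \chi(x)=\operatorname{dist}\big(0,G(x)+N_{\mathbf C}(x)\big).
$$

The set $A(x)$ is $\{f\}$, $\{f,h\}$ or $\{h\}$ according as $h(x)$ is negative, zero or positive. We call $x$ *critical* if $\chi(x)=0$. The set $Z$ of critical points is closed, since $G$ is locally bounded and both $G$ and $N_{\mathbf C}$ have closed graphs.

The feasible critical points are exactly the Fritz John points of (1). Every critical point is a Karush–Kuhn–Tucker (KKT) point or a *critical point of constraint violation*, meaning that $h(x)\ge0$ and $0\in\partial h(x)+N_{\mathbf C}(x)$.

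## 3. Proximity control algorithm

Let $x\in\mathbf C$ be the current serious iterate. A *tangent drawn at* $z$ is a convex combination

$$
t(\cdot)=\sum_u\lambda_u\big[F_u(z,x)+g_u^\top(\cdot-z)\big],\qquad g_u\in\partial u(z).
$$

By (2), this includes $F(z,x)+g^\top(\cdot-z)$ for each $g\in\partial_1F(z,x)$. For fixed $c>0$, the *downshifted tangent* is

$$
t(\cdot)-\big[t(x)+c\|z-x\|^2\big]_+=a+g^\top(\cdot-x),\qquad a=\min\{t(x),-c\|z-x\|^2\},
$$

where $g=\sum_u\lambda_ug_u$. An *exactness plane* is $m_0(\cdot)=g_0^\top(\cdot-x)$ with $g_0\in G(x)$. It is a downshifted tangent drawn at $x$.

The *upper envelope* $\phi^\uparrow(\cdot,x)$ is the supremum of all downshifted tangents drawn in $B(x,M(x))$. The radius $M$ is bounded on bounded sets and is large enough for this ball to contain the trial steps. Estimate (7) below shows that such a radius exists.

A *working model* at $x$ is a convex function $\phi_k$ such that

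$$
m_0\le\phi_k\le\phi^\uparrow(\cdot,x).\tag{3}
$$

In particular $\phi_k(x)=0$. Given a symmetric matrix $Q$ and $\tau_k>0$ with $H_k=Q+\tau_kI\succ0$, the *trial step* $y^k$ solves the *tangent program*

$$
\min_{y\in\mathbf C}\ \Psi_k(y),\qquad \Psi_k(y)=\phi_k(y)+\tfrac12\|y-x\|_{H_k}^2.\tag{4}
$$

We use the notation

$$
d_k=y^k-x,\qquad D_k=-\Psi_k(y^k),\qquad \delta_k=-\phi_k(y^k)-\tfrac12d_k^\top Qd_k=D_k+\tfrac{\tau_k}2\|d_k\|^2.
$$

By optimality there is $g_k^*\in\partial\phi_k(y^k)$ with $-H_kd_k\in g_k^*+N_{\mathbf C}(y^k)$. The *aggregate plane* [11] is $m_k^*(\cdot)=\phi_k(y^k)+g_k^{*\top}(\cdot-y^k)$. The *cutting plane* $m_k$ is the downshift of $t_k(\cdot)=F(y^k,x)+g_k^\top(\cdot-y^k)$, for an arbitrary $g_k\in\partial_1F(y^k,x)$.

**Algorithm 3.1** ([5, Algorithm 5.1]). The parameters satisfy $\mu,c,q>0$, $0<\gamma<\tilde\gamma<1$, $\gamma<\Gamma<1$, $\theta>1$, $0<\kappa<1$ and $q+\kappa<T<\infty$.

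1. *Start.* Choose $x^1\in\mathbf C$ and $\tau_1^\sharp>0$, and set $j=1$.
2. *Stopping test.* Set $x=x^j$. Stop if $0\in\partial_1F(x,x)+N_{\mathbf C}(x)$.
3. *Start of the inner loop.* Choose $Q$ with $-qI\preceq Q\preceq qI$, an exactness plane $m_0$ and a working model $\phi_1$. Set $k=1$ and
$$\tau_1=\min\big\{T,\ \max\{\tau_j^\sharp,\kappa-\lambda_{\min}(Q)\}\big\}.$$
4. *Trial step.* Solve (4). Stop if $y^k=x$.
5. *Acceptance.* Let $\rho_k=-F(y^k,x)/\delta_k$. If $\rho_k\ge\gamma$, make a *serious step*: set $x^{j+1}=y^k$, set $\tau_{j+1}^\sharp=\tau_k$ if $\rho_k<\Gamma$ and $\tau_{j+1}^\sharp=\tau_k/\theta$ otherwise, increase $j$, and go to step 2.
6. *Null step.* Choose a working model $\phi_{k+1}\ge\max\{m_k,m_k^*\}$.
7. *Proximity control.* Let
$$\tilde\rho_k=-\big(\max\{m_0(y^k),m_k(y^k)\}+\tfrac12d_k^\top Qd_k\big)/\delta_k.$$
Set $\tau_{k+1}=\theta\tau_k$ if $\tilde\rho_k\ge\tilde\gamma$, and $\tau_{k+1}=\tau_k$ otherwise. Increase $k$ and go to step 4.

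Step 3 ensures $H_k\succeq\kappa I$. The stop in step 4 only covers the case in which $\rho_k$ would be undefined.

**Remark 3.2.** The usual choice $\phi_1=m_0$, $\phi_{k+1}=\max\{m_0,m_k,m_k^*\}$ satisfies (3), and further planes may be retained. The upper bound in (3) is also what the analysis in [5] rests on; see Lemma 6.1(i) there. We require it of recycled planes too. It holds if a stored tangent drawn at $z\in B(x,M(x))$ is recomputed and downshifted for the new iterate $x$. We make no claim about recycling rules that violate (3).

If a run has infinitely many serious iterates, its *limit points* are their accumulation points. Otherwise its only limit point is the last serious iterate, whether the algorithm stops there or the last inner loop never ends.

## 4. Tangent defect

For a locally Lipschitz function $u$, let

$$
e_u(x,y)=\max_{g\in\partial u(y)}\big[u(y)+g^\top(x-y)-u(x)\big]_+.
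$$

This is the largest amount by which a tangent at $y$ passes above the graph at $x$. The sum rule gives $e_{u+v}\le e_u+e_v$.

**Definition 4.1.** The *tangent defect* at $x$ of a finite family $U$ of locally Lipschitz functions is

$$
\sigma_U(x)=\sup_{R>1}\ \liminf_{r\downarrow0}\ \sup\Big\{\frac{e_u(x,y)}{\|y-x\|}:u\in U,\ r\le\|y-x\|\le Rr\Big\}.
$$

We write $\sigma_u$ for $\sigma_{\{u\}}$. The defect of problem (1) is $\sigma(x)=\sigma_{A(x)}(x)$.

**Lemma 4.2.** *Let $\omega(r)=\sup\{e_u(x,y):u\in U,\ \|y-x\|\le r\}$. Then $\sigma_U(x)=0$ if and only if $\liminf_{r\downarrow0}\omega(r)/r=0$.*

*Proof.* Let $s(r,R)$ be the inner supremum in Definition 4.1, and let $L$ be a common Lipschitz constant near $x$. Since $e_u(x,y)\le2L\|y-x\|$, for small $r$ we have

$$
\frac{s(r,R)}R\le\frac{\omega(Rr)}{Rr}\le\max\Big\{\frac{2L}R,\ s(r,R)\Big\}.
$$

Take lower limits as $r\downarrow0$, and use that $R>1$ is arbitrary. $\square$

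We call $u$ *one-sidedly semismooth at* $x$ if $e_u(x,y)=o(\|y-x\|)$ as $y\to x$. This property is preserved by sums. If $f$ and $h$ both have it at $x$, then $\sigma(x)=0$.

**Remark 4.3.** A locally Lipschitz function $u$ is semismooth at $x$ in the sense of [15] if and only if it is directionally differentiable at $x$ and

$$
\max_{g\in\partial u(y)}|u(y)+g^\top(x-y)-u(x)|=o(\|y-x\|);
$$

see [21] and [10, Section 2.1]. Hence semismooth functions are one-sidedly semismooth. Convex functions are semismooth, and semismoothness is preserved by linear combinations and finite maxima and minima [15]. Lower-$C^1$ functions are semismooth [24], and so are their negatives, the upper-$C^1$ functions. Locally Lipschitz functions that are semialgebraic, or definable in an o-minimal structure, are semismooth as well [3].

## 5. Barriers for the inner loop

In this section $f$ and $h$ are only locally Lipschitz. The serious iterate $x\in\mathbf C$ ranges over a fixed bounded set, which contains a neighbourhood in $\mathbf C$ of each reference point $\bar x$ below. Let $L>0$ be a Lipschitz constant of $f$ and $h$ on an open ball containing all the corresponding balls $B(x,M(x))$. Then $\phi_k\le\phi^\uparrow(\cdot,x)\le L\|\cdot-x\|$, so the slopes of $m_0$, $m_k$ and $m_k^*$ have norm at most $L$.

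The first lemma is the usual estimate for null steps; compare [13, 7].

**Lemma 5.1.** *In any inner loop, $\tfrac\kappa2\|d_k\|^2\le D_k\le L\|d_k\|$, and $\|d_k\|\le L/(\tau_k-q)$ if $\tau_k>q$. After a null step, $D_{k+1}\le D_k$. If in addition $\tilde\rho_k<\tilde\gamma$, then*

$$
D_{k+1}\le D_k-c_1D_k^2,\qquad c_1=\frac{(1-\tilde\gamma)^2\kappa}{8L^2}.\tag{5}
$$

*Proof.* For $y\in\mathbf C$, optimality gives $g_k^{*\top}(y-y^k)\ge-d_k^\top H_k(y-y^k)$. Expanding the square, we obtain

$$
m_k^*(y)+\tfrac12\|y-x\|_{H_k}^2\ge-D_k+\tfrac12\|y-y^k\|_{H_k}^2.\tag{6}
$$

Take $y=x$, and use $m_k^*(x)\le\phi_k(x)=0$ and $\phi_k\ge m_0$. This gives

$$
\tfrac12\|d_k\|_{H_k}^2\le D_k\le\|g_0\|\|d_k\|-\tfrac12\|d_k\|_{H_k}^2,\qquad\text{hence}\qquad \|d_k\|\le\frac{\|g_0\|}{\max\{\kappa,\tau_k-q\}}.\tag{7}
$$

The first assertions follow, and so does $D_k\le L^2/(2\kappa)$. Since $\phi_{k+1}\ge m_k^*$ and $H_{k+1}\succeq H_k$, (6) also gives $D_{k+1}\le D_k$.

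If $\tilde\rho_k<\tilde\gamma$, then $\max\{m_0(y^k),m_k(y^k)\}-\phi_k(y^k)>(1-\tilde\gamma)\delta_k$. As $m_0\le\phi_k$, it follows that $m_k(y^k)-m_k^*(y^k)\ge(1-\tilde\gamma)D_k$. For $\lambda\in[0,1]$ we have $\phi_{k+1}\ge m_k^*+\lambda(m_k-m_k^*)$. Hence, for $y\in\mathbf C$,

$$
\begin{aligned}
\Psi_{k+1}(y)&\ge-D_k+\tfrac\kappa2\|y-y^k\|^2+\lambda\big((1-\tilde\gamma)D_k-2L\|y-y^k\|\big)\\
&\ge-D_k+\lambda(1-\tilde\gamma)D_k-2\lambda^2L^2/\kappa.
\end{aligned}
$$

The choice $\lambda=(1-\tilde\gamma)\kappa D_k/(4L^2)\le1$ gives (5). $\square$

**Lemma 5.2.** *Let $\bar x\in\mathbf C$ and $0<\eta<\chi(\bar x)$. There is $\varepsilon>0$ such that for every $x\in\mathbf C\cap B(\bar x,\varepsilon)$ some unit vector $v$ satisfies*

$$
x+sv\in\mathbf C,\qquad \phi^\uparrow(x+sv,x)\le-\eta s\tag{8}
$$

*for all $s\in[0,\varepsilon]$. Consequently the algorithm can stop only at a critical point.*

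*Proof.* Let $p$ be the element of least norm in the closed convex set $G(\bar x)+N_{\mathbf C}(\bar x)$. Then $(g+\nu)^\top p\ge\|p\|^2$ for all $g\in G(\bar x)$ and $\nu\in N_{\mathbf C}(\bar x)$. Thus $-g^\top p/\|p\|\le-\chi(\bar x)$ on $G(\bar x)$. Also $-p$ lies in the polar of $N_{\mathbf C}(\bar x)$, which is the closed cone generated by $\mathbf C-\bar x$. Since $G(\bar x)$ is compact, there is $\bar z\in\mathbf C\setminus\{\bar x\}$ such that $v(x)=(\bar z-x)/\|\bar z-x\|$ satisfies

$$
g^\top v(\bar x)<-\eta\quad\text{for all } g\in G(\bar x).\tag{9}
$$

By convexity, $x+sv(x)\in\mathbf C$ for $x\in\mathbf C$ near $\bar x$ and small $s\ge0$.

Suppose that no $\varepsilon$ works with $v=v(x)$. Then there are $x_i\to\bar x$, $s_i\downarrow0$, and downshifted tangents $a_i+g_i^\top(\cdot-x_i)$, drawn at points $z_i\in B(x_i,M(x_i))$, such that

$$
a_i+s_ig_i^\top v(x_i)>-\eta s_i.
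$$

Since $a_i\le-c\|z_i-x_i\|^2$ and $\|g_i\|\le L$, we get $g_i^\top v(x_i)>-\eta$, $a_i\to0$ and $z_i\to\bar x$.

Along a subsequence, the weights of these tangents converge to some $\lambda_u$, and their subgradients converge to some $g_u\in\partial u(\bar x)$. The value at $x_i$ of the $i$th unshifted tangent is at least $a_i$ and tends to $-\sum_u\lambda_ub_u(\bar x)$. Hence $\lambda_u=0$ for $u\notin A(\bar x)$. The limit $g$ of the $g_i$ therefore belongs to $G(\bar x)$ and satisfies $g^\top v(\bar x)\ge-\eta$, contrary to (9).

Finally, a stop in step 2 implies $\chi(x)=0$ by (2). If $\chi(x)>0$, then (8) and (3) give $D_k>0$, which rules out a stop in step 4. $\square$

The next definition describes a range $[S,\theta S)$ that the proximity parameter cannot cross.

**Definition 5.3.** Let $\eta>0$ and $S\ge\max\{T,2q\}$. The pair $(\eta,S)$ is a *barrier at* $x\in\mathbf C$ if the following conditions hold.

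(B1) Some unit vector $v$ satisfies (8) for all $s\in[0,\eta/S]$.

(B2) Whenever $y\in\mathbf C$, $\ \eta^2/(3\theta LS)\le\|y-x\|\le2L/S$ and $g\in\partial_1F(y,x)$,

$$
\big[F(y,x)+g^\top(x-y)\big]_++\Big(c+\frac q2\Big)\|y-x\|^2\le\frac{(\tilde\gamma-\gamma)\eta}{\sqrt{1+q/S}}\,\|y-x\|.
$$

**Lemma 5.4.** *Let $(\eta,S)$ be a barrier at $x$, and put $\bar D=\eta^2/(3\theta S)$. Then every inner loop at $x$ ends with a serious step $x^+$ after at most*

$$
2+\frac1{c_1\bar D}+\log_\theta\frac S{\tau_1}
$$

*tangent programs, and $F(x^+,x)\le-\gamma\bar D$.*

*Proof.* We show by induction that $\tau_k<\theta S$. This holds for $k=1$ because $\tau_1\le T\le S$. Assume it for $k$, and put $\tau=\max\{\tau_k,S\}$. Evaluating $\Psi_k$ at $x+sv$ with $s=\eta/(\tau+q)$, we obtain from (B1)

$$
D_k\ge\frac{\eta^2}{2(\tau+q)}\ge\bar D.\tag{10}
$$

Suppose that $y^k$ is a null step. If $\tau_k<S$, then $\tau_{k+1}<\theta S$. So let $\tau_k\ge S$. Lemma 5.1 gives $\bar D/L\le\|d_k\|\le2L/S$, and hence (B2) applies to $y^k$. By (10) and the inequality of arithmetic and geometric means,

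$$
\delta_k\ge\frac{\eta^2}{2(\tau_k+q)}+\frac{\tau_k}2\|d_k\|^2\ge\frac{\eta\|d_k\|}{\sqrt{1+q/S}}.
$$

We now compare the two quotients, as in [18, 5]. Using (B2),

$$
\begin{aligned}
(\tilde\rho_k-\rho_k)\delta_k&\le F(y^k,x)-m_k(y^k)+\tfrac q2\|d_k\|^2\\
&\le[t_k(x)]_++\big(c+\tfrac q2\big)\|d_k\|^2\le(\tilde\gamma-\gamma)\delta_k.
\end{aligned}
$$

Since $\rho_k<\gamma$, it follows that $\tilde\rho_k<\tilde\gamma$ and $\tau_{k+1}=\tau_k$. This completes the induction.

The parameter is therefore increased at most $1+\log_\theta(S/\tau_1)$ times. The sequence $1/D_k$ is nondecreasing and bounded by $1/\bar D$. By (5), it grows by at least $c_1$ at each null step that leaves the parameter unchanged. This proves the bound on the number of programs. As $D_k>0$ throughout, the loop ends with a serious step, and $F(x^+,x)\le-\gamma\delta_k\le-\gamma\bar D$. $\square$

**Proposition 5.5.** *Let $\bar x\in\mathbf C$ satisfy $\sigma(\bar x)<(\tilde\gamma-\gamma)\chi(\bar x)$. Then one pair $(\eta,S)$ is a barrier at all points of $\mathbf C$ sufficiently close to $\bar x$.*

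*Proof.* Choose $\eta<\chi(\bar x)$ and $\sigma'$ with $\sigma(\bar x)<\sigma'<(\tilde\gamma-\gamma)\eta$. Take $\varepsilon$ from Lemma 5.2. By continuity we may decrease it so that

$$
F_u(y,x)<F(y,x)\quad\text{for } u\notin A(\bar x)\text{ and } x,y\in B(\bar x,\varepsilon).\tag{11}
$$

Put $R=1+12\theta L^2/\eta^2$. To each $S>0$ associate $r=\eta^2/(6\theta LS)$, so that $Rr=r+2L/S$. The ratio $R$ does not depend on $S$. By Definition 4.1 there are therefore arbitrarily large $S$ such that

$$
e_u(\bar x,y)\le\sigma'\|y-\bar x\|\quad\text{for } u\in A(\bar x),\quad r\le\|y-\bar x\|\le Rr.\tag{12}
$$

Fix one so large that $S\ge\max\{T,2q\}$, $\eta/S\le\varepsilon$, $Rr\le\varepsilon$, and

$$
\beta:=\frac{(\tilde\gamma-\gamma)\eta}{\sqrt{1+q/S}}-\sigma'-\frac{(2c+q)L}S>0.
$$

Now let $x\in\mathbf C$ satisfy $\|x-\bar x\|\le r\min\{1,2\beta/(\sigma'+2L)\}$. Condition (B1) holds by Lemma 5.2. Let $y$ and $g$ be as in (B2). Then $2r\le\|y-x\|\le2L/S$, so $r\le\|y-\bar x\|\le Rr$. Using (2), (11), (12) and $b_u\ge0$, we find

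$$
\begin{aligned}
F(y,x)+g^\top(x-y)&\le\sum_{u\in A(\bar x)}\lambda_u\big[u(y)+g_u^\top(x-y)-u(x)\big]\\
&\le\sigma'\|y-\bar x\|+2L\|x-\bar x\|\\
&\le\sigma'\|y-x\|+(\sigma'+2L)\|x-\bar x\|\le(\sigma'+\beta)\|y-x\|.
\end{aligned}
$$

Since $(c+q/2)\|y-x\|\le(2c+q)L/S$, condition (B2) follows. $\square$

## 6. Limit points of the outer loop

The main result is the following. By Remark 4.3, part (ii) contains [5, Theorem 9.1], and part (i) extends the criticality assertion of [5, Theorem 9.7].

**Theorem 6.1.** *Let $f$ and $h$ be locally Lipschitz, and consider any run of Algorithm 3.1 from $x^1\in\mathbf C$, with working models satisfying (3). Every limit point $x^*$ satisfies*

$$
\chi(x^*)\le\frac{\sigma(x^*)}{\tilde\gamma-\gamma}.\tag{13}
$$

*In particular, the following statements hold.*

(i) *Suppose that $\sigma=0$ on $\mathbf C$, as is the case when $f$ and $h$ are semismooth there. Then every inner loop at a noncritical point is finite, and every limit point is a KKT point or a critical point of constraint violation.*

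(ii) *Suppose that $x^1\in\mathcal F$ and that $\sigma=0$ on $\mathcal F$. Then the conclusions of* (i) *hold, all serious iterates are feasible, and every limit point is a Fritz John point. If there is a last serious iterate $x^j$ and $j>1$, it is a KKT point. The serious iterates are bounded if $\{x\in\mathcal F:f(x)<f(x^1)\}$ is bounded.*

We first record the descent property of serious steps; compare [5, Remark 3.1].

**Lemma 6.2.** *Let $\Delta_j=-F(x^{j+1},x^j)$. Then $\Delta_j>0$. If $h(x^j)>0$, then $h(x^{j+1})\le h(x^j)-\Delta_j$. If $h(x^j)\le0$, then $h(x^{j+1})<0$ and $f(x^{j+1})\le f(x^j)-\Delta_j$. If the sequence $x^j$ is infinite and has an accumulation point, then $\Delta_j\to0$.*

*Proof.* Acceptance gives $\Delta_j\ge\gamma\delta_k>0$, and the inequalities follow from the definition of $F$. If no iterate is feasible, then $\sum_j\Delta_j\le h(x^1)$. Otherwise the iterates are eventually feasible, and $f(x^j)$ is eventually decreasing. It has a convergent subsequence, so it converges, and again $\sum_j\Delta_j<\infty$. $\square$

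*Proof of Theorem 6.1.* Suppose that (13) fails at a limit point $x^*$. Then $\chi(x^*)>0$, so the algorithm does not stop at $x^*$. By Proposition 5.5 and Lemma 5.4, there are a neighbourhood $V$ of $x^*$ and $\bar D>0$ such that every inner loop at a point $x^j\in V$ ends with a serious step and $\Delta_j\ge\gamma\bar D$.

Thus $x^*$ cannot be a last serious iterate. It cannot be an accumulation point either, since then $\Delta_j\ge\gamma\bar D$ infinitely often, contrary to Lemma 6.2. This proves (13).

The serious iterate of an infinite inner loop is a limit point, so (i) follows from (13) and Section 2. If $x^1$ is feasible, Lemma 6.2 gives $h(x^j)<0$ and $f(x^j)<f(x^1)$ for $j>1$. All limit points then lie in $\mathcal F$, and (ii) follows. $\square$

Barriers also give a complexity bound.

**Corollary 6.3.** *Let $f$ and $h$ be locally Lipschitz and semialgebraic, let $\mathbf C$ be semialgebraic, and let $\Omega\subset\mathbf C$ be compact. Fix the parameters of the algorithm, $M$ and $\tau_1^\sharp$. There are $c_0,a>0$, depending on these data, with the following property. For each $\varepsilon\in(0,1)$, every run whose serious iterates stay in $\Omega$ reaches an iterate with $\operatorname{dist}(x^j,Z)<\varepsilon$ after at most $c_0\varepsilon^{-a}$ tangent programs.*

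*Proof.* Enlarging $\Omega$ and $M$, we may assume that $\Omega$ is the intersection of $\mathbf C$ with a closed ball and that $M$ is constant near $\Omega$. Fix $L$ accordingly. On the compact set $\Omega_\varepsilon=\{x\in\Omega:\operatorname{dist}(x,Z)\ge\varepsilon\}$ we have $\sigma=0<\chi$. By Proposition 5.5 and compactness, there is a real $N\ge1$ such that each point of $\Omega_\varepsilon$ has a barrier with $\eta\ge1/N$ and $S\le N$.

The graphs of $\partial f$, $\partial h$, $\partial_1F$ and $N_{\mathbf C}$ are semialgebraic. By the Tarski–Seidenberg theorem, so is the set of these pairs $(\varepsilon,N)$. Let $N(\varepsilon)$ be one plus the infimum of the admissible $N$. This is a finite, nonincreasing, semialgebraic function of $\varepsilon>0$. It is therefore bounded on $(0,1)$ by a constant times a power of $1/\varepsilon$ [2, Proposition 2.6.1].

Write $N=N(\varepsilon)$. As long as $x^j\in\Omega_\varepsilon$, the algorithm does not stop, and Lemma 5.4 applies with $\bar D\ge1/(3\theta N^3)$. By Lemma 6.2, $\sum_j\Delta_j$ is at most the sum of the oscillations of $f$ and $h$ on $\Omega$. So the iterates leave $\Omega_\varepsilon$ after $O(N^3)$ serious steps.

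The $j$th inner loop starts with $\tau_1\ge\theta^{1-j}\min\{\tau_1^\sharp,T\}$. By Lemma 5.4, each of the loops in question thus solves $O(N^3)$ programs. The total is $O(N^6)$. $\square$

**Remark 6.4.** Apart from (2), the proof of (13) uses only that $\partial f$ and $\partial h$ are locally bounded maps with closed graphs and nonempty convex values. They may be replaced by any such maps, provided that (2) is taken as the definition of $\partial_1F$ and that $\chi$ and $\sigma$ are computed with the new maps. For the pseudogradient oracles discussed in [10], the resulting defect is zero. For subgradients with error at most $\varepsilon$, the maps $\partial u+B(0,\varepsilon)$ give, in terms of the exact quantities,

$$
\chi(x^*)\le\varepsilon+\frac{\sigma(x^*)+\varepsilon}{\tilde\gamma-\gamma}.
$$

When $\sigma(x^*)=0$, this is the constant of [5, Corollary 9.10].

## 7. Sharpness

In this section the parameters of Algorithm 3.1 are arbitrary but fixed. The problems are *unconstrained*, meaning that $\mathbf C$ is the whole space and $h$ is a negative constant. Thus $\sigma=\sigma_f$ and $\chi(x)=\operatorname{dist}(0,\partial f(x))$.

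**Theorem 7.1.** *For every $0<c'<1/(\tilde\gamma-\gamma)$ there are a Lipschitz function $f$ on $\mathbb R^3$ with $\chi(0)>c'\sigma(0)$ and a run from $x^1=0$ whose first inner loop is infinite. Hence the constant in (13) is optimal.*

**Theorem 7.2.** *Let $u:\mathbb R^n\to\mathbb R$ be locally Lipschitz and let $\bar\xi\in\mathbb R^n$. Consider the objectives*

$$
f(\xi,s,w,z)=u(\xi)+P(\xi,s,w,z)
$$

*on $\mathbb R^{n+3}$, where $P$ is locally Lipschitz and one-sidedly semismooth everywhere. The following statements are equivalent.*

(i) *$\sigma_u(\bar\xi)=0$.*

(ii) *For every such $P$ and every run on the unconstrained problem, all limit points in $\{\bar\xi\}\times\mathbb R^3$ are critical.*

*If* (i) *fails, $P$ can be chosen so that $f$ has no critical point, while some run has infinitely many serious iterates converging to $(\bar\xi,0,0,0)$.*

**Proposition 7.3.** *Suppose that the reset in step 3 is omitted, that is, $T=\infty$. Then there are a Lipschitz semismooth function on $\mathbb R^3$ without critical points and a run whose serious iterates form an infinite convergent sequence.*

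All runs constructed below use $Q=0$, $\phi_1=m_0$ and $\phi_{k+1}=\max\{m_0,m_k,m_k^*\}$. They visit a bounded set, and we take $h$ so negative that $F(y,x)=f(y)-f(x)$ near that set. The runs do not change if $\mathbf C$ is replaced by a large ball, so bounded level sets would not prevent the failure.

We need two lemmas. The first prescribes gradients at isolated points while hardly changing function values.

**Lemma 7.4.** *Let $y_i\to0$ be distinct nonzero points, let $v_i$ be bounded vectors, and let $0<\varepsilon_i\le1/2$ with $\varepsilon_i\to0$. Let $B_i$ be pairwise disjoint closed balls with centres $y_i$ and positive radii at most $\varepsilon_i\|y_i\|$. There is a Lipschitz function $\psi$, smooth away from $0$ and vanishing outside $\bigcup_iB_i$, such that*

$$
\psi(y)=o(\|y\|),\qquad \psi(y_i)=0,\qquad \nabla\psi(y_i)=v_i.
$$

*For each $y\in B_i$ there is $\lambda\in[0,1]$ with $\|\nabla\psi(y)-\lambda v_i\|\le\varepsilon_i$. Consequently, uniformly in $y\in B_i$,*

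$$
\psi(y)-\nabla\psi(y)^\top y=-\lambda\,v_i^\top y_i+o(\|y_i\|)\qquad(i\to\infty).\tag{14}
$$

*Proof.* Take smooth functions $\zeta_i$ with values in $[0,1]$, supported in $B_i$ and equal to $1$ near $y_i$. Put

$$
\psi(y)=\sum_i\zeta_i(y)\,\alpha_i\arctan\frac{v_i^\top(y-y_i)}{\alpha_i},
$$

where $0<\alpha_i\le\varepsilon_i\|y_i\|$ and $2\alpha_i\sup\|\nabla\zeta_i\|\le\varepsilon_i$. The sum is locally finite away from $0$, and the assertions follow by differentiation. In particular, $\psi$ is continuous with bounded gradient away from $0$, so it is Lipschitz. $\square$

The second lemma uses one cutting plane to steer the next trial step. Consider an inner loop at $x$ whose exactness plane has slope $g\ne0$. Call the model at counter $k$ *fresh* if $\phi_k=m_0$ at the point $x-g/\tau_k$. Since $\phi_k\ge m_0$, this point is then the trial step, and the aggregate plane is $m_0$. The model $\phi_1$ is fresh.

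**Lemma 7.5.** *Suppose that the current model is fresh, with proximity parameter $\tau$. Let $d\ne0$ satisfy $\ell:=g^\top d/\|d\|^2\ge1+c/\tau$, and put*

$$
p=g-d,\qquad g'=g-\frac{\|g\|^2}{\|d\|^2}\,d,\qquad y'=x-\frac g\tau,\qquad y''=x-\frac p\tau.\tag{15}
$$

*Assume that $f(y')=f(x)$ and that $g'$ is the subgradient used at $y'$.*

(i) *The step $y'$ is null and leaves $\tau$ unchanged. The next trial step is $y''$, with predicted decrease $\delta=g^\top p/\tau$.*

(ii) *Assume further that $\ell\ge\theta/(\theta-1)$, that $f(y'')-f(x)>-\gamma\delta$, and that the subgradient $g''$ used at $y''$ satisfies*

$$
g''^\top p\ge\tilde\gamma\,g^\top p,\qquad g''^\top g\ge\|g\|^2.\tag{16}
$$

*Then $y''$ is a null step, the parameter becomes $\theta\tau$, and the new model is fresh.*

*Proof.* (i) The tangent at $y'$ is $m'(\cdot)=g'^\top(\cdot-y')$, and

$$
m'(x)=(1-\ell)\|g\|^2/\tau\le-c\|y'-x\|^2.
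$$

So it is not shifted, and both quotients are $0$. The next model is $\max\{m_0,m'\}$. At $y''$ both planes take the value $-g^\top p/\tau$. Moreover $p=(1-\lambda)g+\lambda g'$ with $\lambda=\|d\|^2/\|g\|^2$, and $0<\lambda<1$ because $\ell>1$. Hence $y''$ solves the tangent program, and its aggregate plane is $(1-\lambda)m_0+\lambda m'$.

(ii) The step $y''$ is null by assumption. Its cutting plane satisfies $m''\le g''^\top(\cdot-x)$. Thus $m''(y'')\le-\tilde\gamma\delta$, while $m_0(y'')=-\delta$, and the parameter is increased. At $\hat y=x-g/(\theta\tau)$, (16) gives $m''(\hat y)\le m_0(\hat y)$. Also

$$
m'(\hat y)=-(\ell-1)(\theta-1)\frac{\|g\|^2}{\theta\tau}\le m_0(\hat y).
$$

The aggregate plane is therefore at most $m_0$ at $\hat y$ as well, and the new model is fresh. $\square$

For the proofs of the two theorems, set

$$
\Lambda=\max\Big\{1+\frac cT,\ \frac\theta{\theta-1},\ \frac1\gamma\Big\},\qquad \nu=\frac1{2\Lambda},\qquad S_i=\theta^iT\quad(i\ge0),
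$$

and take $\tau_1^\sharp=T$. Given $g$ and vectors $d_i$, we denote by $\ell_i,p_i,g_i',y_i',y_i''$ the quantities of Lemma 7.5 for $x=0$, $d=d_i$ and $\tau=S_i$.

*Proof of Theorem 7.1.* Choose $\alpha>0$ and $0<\beta<\gamma$ with $c'(\tilde\gamma-\beta)\sqrt{1+\alpha^2}<1$. In coordinates $(s,w,z)$, let

$$
g=(0,\alpha,1),\qquad d_i=\nu_i\alpha(1,1,0),
$$

where $\nu_i>0$ increases strictly to $\nu$. Then $\ell_i=1/(2\nu_i)\ge\Lambda$, and $p_i\to p=(-\nu\alpha,(1-\nu)\alpha,1)$. Define

$$
f_0(s,w,z)=a|s|+\max\{\alpha w,-w/\alpha\}+z,
$$

with $a\in\mathbb R$ determined by $f_0(-p)=-\beta g^\top p$. We have $f_0(y_i')=0$. Taking all $\nu_i$ close enough to $\nu$, we also have $f_0(-p_i)>-\gamma g^\top p_i$.

The vector $\hat g=(0,-1/\alpha,1)$ belongs to $\partial f_0(y_i')$. Put $v_i'=g_i'-\hat g$. Since $\hat g^\top g=0$,

$$
v_i'^\top y_i'=(\ell_i-1)\|g\|^2/S_i>0.\tag{17}
$$

Let $g_i''$ differ from $g$ only in the $s$-coordinate, chosen so that $g_i''^\top p_i=\tilde\gamma g^\top p_i$. Then (16) holds. Put $v_i''=g_i''-\nabla f_0(y_i'')$. By positive homogeneity of $f_0$,

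$$
\frac{-v_i''^\top y_i''}{\|y_i''\|}=\frac{\tilde\gamma g^\top p_i+f_0(-p_i)}{\|p_i\|}\longrightarrow(\tilde\gamma-\beta)\frac{g^\top p}{\|p\|}\le(\tilde\gamma-\beta)\|g\|.\tag{18}
$$

Apply Lemma 7.4 to the points $y_i',y_i''$ and the bounded vectors $v_i',v_i''$, with balls contained in $\{w<0\}$, and let $f=f_0+\psi$. Since $f=f_0$ on $\{w>0\}$, closedness of the graph of $\partial f$ gives $g\in\partial f(0)$. Also $g_i'\in\partial f(y_i')$ and $g_i''\in\partial f(y_i'')$. By Lemma 7.5 and induction, the inner loop at $0$ that uses these subgradients visits $y_0',y_0'',y_1',y_1'',\dots$ and never ends.

The vectors $v_i',v_i''$ have zero $z$-coordinate. Hence every element of $\partial f(0)$ has $z$-coordinate $1$, and $\chi(0)\ge1$. On the other hand, $e_{f_0}(0,\cdot)=0$ by homogeneity. So (14), (17) and (18) give $\sigma(0)\le(\tilde\gamma-\beta)\|g\|<1/c'$. $\square$

*Proof of Theorem 7.2.* Adding variables on which $u$ does not depend leaves the function $\omega$ of Lemma 4.2 unchanged. If (i) holds, the inequality $e_f\le e_u+e_P$ therefore gives $\sigma_f=0$ on $\{\bar\xi\}\times\mathbb R^3$. Statement (ii) follows from (13).

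Now suppose that (i) fails. We may assume $\bar\xi=0$ and $u(0)=0$. We first produce infinite inner loops along the $z$-axis, and then give them exits.

*Step 1: the trial steps.* By Lemma 4.2 there are $\sigma_0,\bar r>0$ with $\omega(r)>\sigma_0r$ for $0<r\le\bar r$. Let $L>0$ be a Lipschitz constant of $u$ on a neighbourhood of $B(0,\bar r)$. Choose $0<K\le\sigma_0\nu/6$ so small that $r_i:=\nu K/(3S_i)\le\bar r$ for all $i\ge0$. There are $\xi_i$ and $\zeta_i\in\partial u(\xi_i)$ with

$$
u(\xi_i)-\zeta_i^\top\xi_i\ge\sigma_0r_i,\qquad \frac{\sigma_0r_i}{2L}\le\|\xi_i\|\le r_i.\tag{19}
$$

The lower bound on $\|\xi_i\|$ follows from the first inequality. Define

$$
f_0(\xi,s,w,z)=u(\xi)+L\|\xi\|-L|s|+K(|w|+z).
$$

This function is separable, so its Clarke subdifferential is the product of those of its four parts. Put

$$
s_i=\|\xi_i\|+u(\xi_i)/L\in[0,2r_i],\qquad g=K(0,0,1,1),\qquad d_i=(S_i\xi_i,\ S_is_i,\ \nu K,\ 0).
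$$

Then $\nu^2K^2\le\|d_i\|^2\le2\nu^2K^2$ and $g^\top d_i=\nu K^2$. Hence $\ell_i\ge\Lambda$, and the $g_i'$ are bounded. Furthermore,

$$
y_i'=\Big(0,0,-\frac K{S_i},-\frac K{S_i}\Big),\qquad y_i''=\Big(\xi_i,s_i,-\frac{(1-\nu)K}{S_i},-\frac K{S_i}\Big),\qquad g^\top p_i=(2-\nu)K^2.
$$

We have $f_0(y_i')=0$ and, since $\nu<\gamma$,

$$
f_0(y_i'')=-\nu K^2/S_i>-\gamma\,g^\top p_i/S_i.
$$

*Step 2: the subgradients.* The function $u+L\|\cdot\|$ has a local minimum at $0$, so $\hat g=K(0,0,-1,1)$ belongs to $\partial f_0(y_i')$. Put $v_i'=g_i'-\hat g$. As in (17), $v_i'^\top y_i'>0$.

At $y_i''$ consider

$$
\hat g_i=\Big(\zeta_i+\frac{L\xi_i}{\|\xi_i\|},\,-L,\,-K,\,K\Big)\in\partial f_0(y_i''),\qquad v_i''=2K\Big(\frac{(1-\nu)K\,\xi_i}{S_i\|\xi_i\|^2},\,0,\,1,\,0\Big).
$$

The $v_i''$ are bounded by (19), and $v_i''^\top y_i''=0$. The vector $g_i''=\hat g_i+v_i''$ satisfies $g_i''^\top g=\|g\|^2$ and

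$$
g_i''^\top y_i''=f_0(y_i'')-\big(u(\xi_i)-\zeta_i^\top\xi_i\big)\le-\sigma_0r_i\le-2K^2/S_i.
$$

Thus $g_i''^\top p_i\ge2K^2\ge g^\top p_i$, and (16) holds.

Let $\pi$ delete the $z$-coordinate. The points $\pi y_i',\pi y_i''$ are distinct and nonzero and tend to $0$, and the vectors $v_i',v_i''$ have zero $z$-coordinate. Apply Lemma 7.4 to the projected points and vectors in $\mathbb R^{n+2}$, with balls in $\{w<0\}$. Regard the resulting function $\psi_1$ as a function on $\mathbb R^{n+3}$ independent of $z$. It is smooth off the $z$-axis, and by (14) it is one-sidedly semismooth at each point of that axis.

Let $f_1=f_0+\psi_1$. Translation along the $z$-axis changes $f_1$ only by a constant. At each point $x$ of the axis we have $g\in\partial f_1(x)$, by passing to the limit from $\{w>0\}$. By Lemma 7.5, an inner loop for $f_1$ at $x$ with $\tau_1=T$ can visit $x+y_0',\ x+y_0'',\ x+y_1',\dots$ indefinitely.

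*Step 3: the exits.* For $j\ge1$ let $N_j=N_0+j^2$ and $T_j=S_{N_j}$, where the integer $N_0\ge0$ is so large that $T_1\ge5c$. Put

$$
z_j=\sum_{l\ge j}\frac K{2T_l},\qquad x^j=(0,0,0,z_j),\qquad \hat y_j=x^j+y_{N_j}'.
$$

Then $x^j\to0$ and $T_jz_j\to K/2$, so that

$$
T_j\hat y_j\to K(0,0,-1,-1/2).\tag{20}
$$

Let $g^e=K(0,0,-3/5,1/5)$. Apply Lemma 7.4 in $\mathbb R^{n+3}$ to the points $\hat y_j$ and the vectors $g^e-g_{N_j}'$, with $\varepsilon_j\le K/10$, and call the result $\psi_2$. Choose the ball $\hat B_j$ about $\hat y_j$ so small that

- it lies in $\{w<0\}$;
- $\|\nabla\psi_1-v_{N_j}'\|\le\varepsilon_j$ on it;
- it contains none of the other points $x^l+y_i'$ and $x^l+y_i''$.

The last condition can be met. Indeed, $\pi y_{N_j}'$ is isolated among the projected points, and the points $x^l+y_{N_j}'$, $l\ge1$, are distinct and accumulate only at $y_{N_j}'\ne\hat y_j$.

Set $f=f_1+\psi_2$. The inner loop at $x^j$ proceeds as in Step 2 until it reaches $\hat y_j$, with a fresh model and parameter $T_j$. There $f(\hat y_j)=f(x^j)$ and $g^e\in\partial f(\hat y_j)$. Apply Lemma 7.5(i) with $d=K(0,0,1,1/2)$, for which

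$$
\ell=6/5\ge1+c/T_j,\qquad g'=g^e,\qquad p=K(0,0,0,1/2).
$$

The next trial step is $x^{j+1}$. Its actual and predicted decreases both equal $K^2/(2T_j)$, so it is accepted. The stored parameter is $T_j/\theta\ge T$, and the next inner loop again starts with $\tau_1=T$. Hence the $x^j$ are the serious iterates of a run.

*Step 4: properties of $f$ and $P$.* The $z$-coordinate of $g^e-g_{N_j}'$ is $-4K/5$. So every subgradient of $f$ has $z$-coordinate at least $K-4K/5-K/10>0$, and $f$ has no critical point.

The function $P=f-u$ is the sum of $\psi=\psi_1+\psi_2$ and a difference of convex functions. Since $\psi_2$ is smooth away from $0$, it remains to check that $\psi$ is one-sidedly semismooth at $0$. At nonzero points outside the balls $\hat B_j$, it agrees locally with $\psi_1$. On $\hat B_j$, its gradient is within $2\varepsilon_j$ of the segment joining $v_{N_j}'$ to $g^e-\hat g=K(0,0,2/5,-4/5)$. For the two endpoints we have

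$$
v_{N_j}'^\top\hat y_j=v_{N_j}'^\top y_{N_j}'>0,\qquad (g^e-\hat g)^\top\hat y_j=o(\|\hat y_j\|),
$$

the second by (20). Thus $\nabla\psi(y)^\top y\ge-o(\|y\|)$ on these balls. Since $\psi(y)=o(\|y\|)$, we conclude that $e_\psi(0,y)=o(\|y\|)$. $\square$

*Proof of Proposition 7.3.* Use coordinates $(w,z)\in\mathbb R^2\times\mathbb R$, and define $\alpha>0$ by $1+\alpha^2/2=1/\gamma$. Let $T_j$ be the least integer power of $\theta$ that is at least $(j+j_0)^2$. Take $j_0\ge\theta^2$ so large that $T_{j+1}/T_j\in\{1,\theta\}$ and $T_j\ge c(1+\alpha^2)/\alpha^2$ for all $j\ge1$. Put $\tau_1^\sharp=T_0=T_1$.

Fix a unit vector $e\in\mathbb R^2$ and a point $x^1$. For unit vectors $e_j$ with $\|e_j-(-1)^je\|\le2^{-j}$, set

$$
g_j=(\alpha e_j,1),\qquad y_j'=x^j-g_j/T_j,\qquad x^{j+1}=x^j-(\alpha e_j/2,\,1)/T_j.
$$

When $T_{j-1}<T_j$, also set $y_j=x^j-g_j/T_{j-1}$. We choose the $e_j$ inductively so that all these points are distinct. This excludes only finitely many vectors at each stage.

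The sequence $x^j$ converges, and we translate its limit to $0$. The points $x^j,y_j,y_j'$ then have positive $z$-coordinates of order $1/j$. By the alternating series estimate, their $w$-coordinates are $O(1/j^2)$.

Apply Lemma 7.4 with the vector $(\alpha e_j,0)$ at $x^j$ and at $y_j$, and the vector $(-\alpha e_j,0)$ at $y_j'$. Let $f(w,z)=z+\psi(w,z)$. By (14) and Remark 4.3, $f$ is semismooth at $0$, and it is smooth elsewhere. All its subgradients have $z$-coordinate at least $1/2$, so it has no critical point.

Suppose that the inner loop at $x^j$ starts with parameter $T_{j-1}$. If $T_{j-1}<T_j$, its first trial step is $y_j$, with $\rho=1/(1+\alpha^2)<\gamma$. The cutting plane is parallel to $m_0$ and lies below it. So $\tilde\rho=1$, the parameter becomes $T_j$, and the model remains $m_0$.

In either case the loop now tries $y_j'$. The tangent there has value $-\alpha^2/T_j\le-c\|y_j'-x^j\|^2$ at $x^j$, so it is not shifted. Thus $\tilde\rho=\rho=1/(1+\alpha^2)<\gamma$, and the parameter is unchanged.

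At $x^{j+1}$, this tangent and $m_0$ both equal $-(1+\alpha^2/2)/T_j$, and $T_j(x^j-x^{j+1})$ is a convex combination of their slopes. Hence $x^{j+1}$ is the next trial step. It is accepted with $\rho=\gamma<\Gamma$, and the parameter $T_j$ is stored. By induction, the $x^j$ are the serious iterates. $\square$

**Remark 7.6.** Mifflin [16] calls $u$ weakly upper semismooth at $x$ if, for every direction $v$ and all $s_i\downarrow0$ and $g_i\in\partial u(x+s_iv)$,

$$
\liminf_i g_i^\top v\ge\limsup_{s\downarrow0}\frac{u(x+sv)-u(x)}s.
$$

This hypothesis of line search methods is not comparable with $\sigma_u(x)=0$.

On $\mathbb R$, Lemma 7.4 with $y_i=2^{-i^2}$ and $v_i=-1$ gives a function that violates it at $0$. The defect of this function vanishes everywhere, since it is smooth away from $0$ and $\omega(y_i/4)=O(y_{i+1})$ at $0$.

Conversely, in the proof of Theorem 7.1 the balls about the $y_i''$ can be taken so small that each ray from $0$ meets at most one of them. By (14) and (17), the resulting $f$ is weakly upper semismooth, and yet Algorithm 3.1 stalls at a noncritical point.

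## 8. Conclusion

For locally Lipschitz data, the criticality residual at a limit point of the downshift bundle method is bounded by the tangent defect at that point, with an optimal constant. The lower-$C^1$ and upper-$C^1$ hypotheses of the earlier theory can therefore be replaced by semismoothness, or by a one-sided estimate along a single sequence of scales, and the start need not be feasible. The one-sided condition cannot be weakened in the perturbation sense of Theorem 7.2, and the extension depends on the reset of the proximity parameter.
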